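\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Optimal regularity of the value function\\ in illiquid markets with regime-switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the investment/consumption problem of Gassiat, Gozzi and Pham, in which a stock with regime-switching dynamics is traded at the arrival times of a Cox process, for a power utility with exponent in $(0,1)$. The value function is known to be $C^2$ in the interior of its domain when the volatilities are positive. We prove that it is $C^2$ for all nonnegative volatilities, and that this is best possible: for every $\alpha>0$ there is a market with a zero-volatility regime in which it is not $C^{2,\alpha}$. Price jumps can carry the singularity to other portfolios and other regimes. We construct a market with three regimes, two of them without volatility, whose value function is not $C^\infty$ on any open set, even in the regime with positive volatility. This cannot happen with fewer regimes. Finally, in a regime with volatility $\sigma>0$, we bound the interior $\alpha$-H\"older seminorm of the second derivative by $C\sigma^{-\alpha}$, and we show that this power cannot be improved.
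\end{abstract}

\noindent{\bf Key words:} Optimal consumption, random trading times, regime-switching, degenerate HJB systems, optimal regularity, propagation of singularities.

\medskip
\noindent{\bf MSC Classification (2020):} 49N60, 49L25, 91G10, 93E20.

\section{Introduction}

In Merton's problem \cite{mer} with power utility, the value function is a power of wealth. When the stock can be traded only at random times, as in \cite{rz}, \cite{mat}, \cite{pt}, it depends on the composition of the portfolio as well, and it is no longer explicit. Its regularity then becomes a central question, since optimal feedbacks are built from its derivatives and the accuracy of numerical schemes depends on them. Smoothness results for models of this type were obtained in \cite{cgpt}, \cite{fgg} and, for terminal wealth with transaction costs and positive volatility, in \cite{gc}.

Gassiat, Gozzi and Pham \cite{ggp} let a Markov chain drive the trading intensity, the drift $b_i$ and the volatility $\sigma_i\ge0$, with a price jump at each change of regime. For power utility, the value function in regime $i$ reduces to a function $\varphi_i$ of the proportion of wealth held in the stock. Their Proposition 5.1 states that $\varphi_i$ is $C^2$ on $(0,1)$. The proof uses ellipticity, and so covers only $\sigma_i>0$. When all the volatilities are positive, a bootstrap even gives $C^\infty$. One may therefore ask whether the statement holds on the whole class of markets, and whether the order two has any significance.

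In this paper, we show that the statement holds and that the order two is optimal. Throughout, the utility is $c^p/p$ with $0<p<1$, and the discount rate satisfies the standing assumption of \cite{ggp}. Our results are the following.
\begin{itemize}
\item In every market, $\varphi_i$ is $C^2$ on $(0,1)$ (Theorem \ref{thC2}).
\item A regime with zero volatility and negative drift may have a \emph{critical} portfolio, at which optimal consumption depletes the cash exactly as fast as the stock loses value. We attach to it an exponent $\beta>2$, and prove that the third derivative blows up there whenever $\beta\le3$ (Theorem \ref{thsing}). With a single regime, $\beta$ is explicit, and every $\alpha\in(0,1)$ is the exact H\"older exponent of $\varphi''$ in some market (Theorem \ref{thone}).
\item There is an irreducible market with three regimes and $\sigma_1>0=\sigma_2=\sigma_3$ in which none of $\varphi_1,\varphi_2,\varphi_3$ is $C^\infty$ on any interval. With at most two regimes, singular points are isolated (Theorem \ref{ththree}).
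\item These examples have consequences for nondegenerate markets. If $\sigma_i>0$ and $\alpha\in(0,1]$, the interior $\alpha$-H\"older seminorm of $\varphi_i''$ is $O(\sigma_i^{-\alpha})$, and no smaller power is valid in general, even with one regime (Theorem \ref{thvol}).
\end{itemize}

The closest earlier results come from deterministic growth theory. Araujo \cite{ara} and Santos \cite{san} proved $C^2$ regularity for classes of concave dynamic programs, and Araujo gave examples in which a third derivative fails to exist. Santos and Vila \cite{sv} treat one-dimensional problems in continuous time. The idea that smoothness is lost at a repelling steady state, at an order given by a ratio of rates, comes from this literature. The propagation of singularities along shifted arguments is classical for delay equations \cite{bz}. In our problem, however, the utility and the dynamics are prescribed, so a singularity cannot be designed. One has to prove that its coefficient does not vanish, and that its copies do not cancel.

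The main tool is the concavity of consumption as a function of cash, which we obtain by adapting the discrete-time argument of Carroll and Kimball \cite{ck}. It plays two roles. It replaces ellipticity in the proof of $C^2$ regularity. It also forces the singularity: if $\beta<3$, the only finite curvature that the equation allows at the critical portfolio has the wrong sign.

The paper is organized as follows. Section 2 recalls the model and reduces it to one space variable. Section 3 proves $C^2$ regularity, and Section 4 studies critical points. The examples are constructed in Section 5, and Section 6 deals with small volatility. Two appendices contain the proofs of the concavity property and of a stability estimate.

\section{The market model and the reduced equation}

Let $I$ be a Markov chain on $\{1,\dots,d\}$ with transition rates $q_{ij}$, and put $q_i=\sum_{j\ne i}q_{ij}$. Let $N$ be a Cox process with intensity $\lambda_{I_t}$, where $\lambda_i>0$, and let $W$ be a Brownian motion independent of $(I,N)$. We use the filtration generated by these processes. The stock price starts at $S_0=1$. In regime $i$ it satisfies $dS_t=S_t(b_i\,dt+\sigma_i\,dW_t)$, with $b_i\in\R$ and $\sigma_i\ge0$. At a switch from $i$ to $j$ it is multiplied by $g_{ij}>0$ (this is $1-\gamma_{ij}$ in \cite{ggp}).

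The investor holds $X$ in cash and $Y$ in the stock. She consumes at an adapted rate $\nu\ge0$ and transfers a predictable amount $\zeta$ at the jumps of $N$:
\[
dX_t=-\nu_t\,dt-\zeta_t\,dN_t,\qquad dY_t=Y_{t-}\frac{dS_t}{S_{t-}}+\zeta_t\,dN_t .
\]
A control is admissible if $X\ge0$ and $Y\ge0$. For $U(c)=c^p/p$, $0<p<1$, the value function is
\[
v_i(x,y)=\sup_{\nu,\zeta}\E\Big[\int_0^\infty e^{-\rho t}U(\nu_t)\,dt\Big],\qquad (I_0,X_0,Y_0)=(i,x,y).
\]
By a \emph{market} we mean a choice of all these parameters such that
\[
\rho>k(p):=\max_{i,\ z\in[0,1]}\Big[pb_iz-\tfrac12p(1-p)\sigma_i^2z^2+\sum_{j\ne i}q_{ij}\big((1-z+zg_{ij})^p-1\big)\Big].
\]
We fix $k_0\in[k(p),\rho)$, and set $\tilde U(\ell)=\frac{1-p}{p}\ell^{-p/(1-p)}$ and
\[
\underline K=\Big(\frac{1-p}{\rho}\Big)^{1-p},\qquad
\overline K=\Big(\frac{1-p}{\rho-k_0}\Big)^{1-p},\qquad
\kappa=2^{p-2}e^{-\rho-\max_j\lambda_j}.
\]
We shall use the following facts from \cite{ggp}. None of them requires positive volatility.

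\begin{Proposition}\label{prfacts}
{\bf (1)} The function $v_i$ is concave, nondecreasing and continuous on $\R_+^2$, and $v_i(x,y)=U(x+y)\varphi_i(\frac{y}{x+y})$. Hence $\hat v_i(r):=\max_{x+y=r}v_i(x,y)=K_iU(r)$, with $K_i=\max\varphi_i$.

\noindent{\bf (2)} If $\tau$ is the first jump time of $N$, then
\begin{equation}\label{dpp}
v_i(x,y)=\sup_{\int_0^\tau\nu_t dt\le x}\E\Big[\int_0^\tau e^{-\rho t}U(\nu_t)\,dt+e^{-\rho\tau}K_{I_\tau}U\Big(x-\int_0^\tau\nu_t\,dt+yS_\tau\Big)\Big].
\end{equation}
{\bf (3)} At each point of $(0,\infty)^2$ where $v_i$ has a second-order Taylor expansion,
\begin{equation}\label{hjb}
\rho v_i=\Lc_iv+\tilde U(\partial_xv_i),
\end{equation}
where
\[
\Lc_iv=b_iy\,\partial_yv_i+\tfrac12\sigma_i^2y^2\partial_{yy}v_i+\sum_{j\ne i}q_{ij}\big[v_j(x,g_{ij}y)-v_i\big]+\lambda_i\big[\hat v_i(x+y)-v_i\big].
\]
{\bf (4)} We have $\underline K\le K_i\le\overline K$, and the right derivative of $v_i$ in $x$ is at least $\kappa x^{p-1}$.
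\end{Proposition}

\begin{proof}
For (1) and (2), see Propositions 3.2 and 4.1 and Section 5.1 of \cite{ggp}. Assertion (3) follows from their Theorem 4.1, in the semijet formulation of their Appendix B. In (4), the upper bound is their Proposition 3.1(1) applied to $\overline KU(x+y)$. The lower bound is obtained by holding only cash and consuming $\nu=\rho X/(1-p)$. The last bound is their Lemma 3.2, with the constant given in its proof.
\end{proof}

It is convenient to work with the ratio $w=x/y$ of cash to stock. We put $u_i(w)=v_i(w,1)$, so that
\[
v_i(x,y)=y^pu_i(x/y),\qquad \varphi_i(z)=pz^pu_i\Big(\frac{1-z}{z}\Big).
\]
Thus $u_i$ on $(0,\infty)$, $\varphi_i$ on $(0,1)$ and $v_i$ on $(0,\infty)^2$ have the same local regularity. Equation \eqref{hjb} becomes
\begin{equation}\label{ode}
\Lambda_iu_i=\tfrac12\sigma_i^2w^2u_i''+a_iwu_i'+\tilde U(u_i')+f_i(w),
\end{equation}
where
\begin{gather*}
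\Lambda_i=\rho+\lambda_i+q_i-pb_i+\tfrac12p(1-p)\sigma_i^2,\qquad a_i=(1-p)\sigma_i^2-b_i,\\
f_i(w)=\lambda_iK_iU(1+w)+\sum_{j\ne i}q_{ij}\,g_{ij}^p\,u_j(w/g_{ij}).
\end{gather*}
We drop the index $i$ when only one regime is under discussion.

\section{Concavity of consumption and $C^2$ regularity}

The maximizing consumption rate in \eqref{hjb} is $y\,c_i(x/y)$, where
\[
c_i=(u_i')^{-1/(1-p)} .
\]

\begin{Proposition}\label{prconc}
In every market, $u_i$ is $C^1$ on $(0,\infty)$, and $c_i$ is positive and concave.
\end{Proposition}
\begin{proof} See Appendix A. \end{proof}

We record some consequences. For the moment, $c_i'$, $u_i''$ and $f_i''$ are one-sided derivatives, which exist everywhere. A positive concave function on $(0,\infty)$ is nondecreasing, and its ratio to $w$ is nonincreasing. Therefore
\begin{equation}\label{elas}
e_i:=\frac{wc_i'}{c_i}\in[0,1],\qquad wu_i''=-(1-p)e_iu_i',
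\end{equation}
and $w^{1-p}u_i'$ is nondecreasing. Since $u_i(w)\sim\varphi_i(0)w^p/p$ at infinity, we get
\begin{equation}\label{bounds}
\kappa\le w^{1-p}u_i'(w)\le\lim_{w\to\infty}w^{1-p}u_i'(w)=\varphi_i(0)\le\overline K .
\end{equation}
It follows that
\begin{equation}\label{Gamma}
\Gamma_i(w):=w^{1-p}f_i'(w)=\lambda_iK_i\Big(\frac{w}{1+w}\Big)^{1-p}+\sum_{j\ne i}q_{ij}\Big(\frac{w}{g_{ij}}\Big)^{1-p}u_j'\Big(\frac{w}{g_{ij}}\Big)
\end{equation}
is continuous and strictly increasing. Next, the function
\[
F_i:=(f_i')^{-1/(1-p)}=\Big(\lambda_iK_i(1+w)^{p-1}+\sum_{j\ne i}q_{ij}\big[g_{ij}c_j(w/g_{ij})\big]^{p-1}\Big)^{1/(p-1)}
\]
is concave, because it is a weighted power mean, with negative exponent, of positive concave functions. Its elasticity is
\begin{equation}\label{Ei}
E_i(w):=\frac{wF_i'}{F_i}=-\frac{wf_i''}{(1-p)f_i'}=\omega_0\,\frac{w}{1+w}+\sum_{j\ne i}\omega_j\,e_j(w/g_{ij}),
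\end{equation}
where $\omega_0>0$ and $\omega_j\ge0$ are the shares of the corresponding terms in the sum \eqref{Gamma}. In particular, $0<E_i<1$.

\begin{Remark}
By \eqref{bounds} and monotonicity, $\varphi_i(z)-\varphi_i(1)\sim C_i(1-z)^p$ as $z\to1$, with $C_i>0$. So the H\"older exponent at $z=1$ is exactly $p$ in every market, and higher regularity can only be an interior property.
\end{Remark}

Put $A_i(w)=a_iw-c_i(w)$. When $\sigma_i=0$, this is the velocity of $X/Y$ under the feedback $c_i$, between trades and switches.

\begin{Definition}
A point $w_*>0$ is \emph{critical} for regime $i$ if $\sigma_i=0$ and $A_i(w_*)=0$.
\end{Definition}

By Proposition \ref{prconc}, $u_i'$ is locally Lipschitz, so \eqref{ode} holds almost everywhere. If $\sigma_i=0$, it holds everywhere by continuity. Since $\tilde U'(u')=-c$, one-sided differentiation then gives
\begin{equation}\label{euler}
(\Lambda-a)u'=A\,u''+f' .
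\end{equation}

\begin{Lemma}\label{lecrit}
Let $\sigma_i=0$. A point $w_*$ is critical for regime $i$ if and only if
\begin{equation}\label{crit}
\Lambda>a>0\qquad\text{and}\qquad\Gamma(w_*)=(\Lambda-a)a^{p-1}.
\end{equation}
There is at most one such point, and then $A(w)$ has the sign of $w-w_*$.
\end{Lemma}

\begin{proof}
If $A(w_*)=0$, then $a>0$, $u'(w_*)=(aw_*)^{p-1}$, and $(\Lambda-a)u'(w_*)=f'(w_*)>0$ by \eqref{euler}. This gives \eqref{crit}. Conversely, under \eqref{crit}, equation \eqref{euler} reads
\[
(\Lambda-a)\big[u'(w_*)-(aw_*)^{p-1}\big]=A(w_*)u''(w_*).
\]
The left side has the sign of $A(w_*)$, while $u''\le0$. Hence $A(w_*)=0$. Uniqueness follows from the strict monotonicity of $\Gamma$. The last claim holds because $A(w)/w$ is nondecreasing.
\end{proof}

\begin{Theorem}\label{thC2}
In every market, each $u_i$ is $C^2$ on $(0,\infty)$. At a critical point $w_*$, the slope $\mu=A'(w_*)$ satisfies
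\begin{equation}\label{quad}
(a-\mu)(\Lambda-a-\mu)=a(\Lambda-a)E(w_*),\qquad 0<\mu<\min(a,\Lambda-a).
\end{equation}
In particular, the \emph{critical exponent} $\beta:=\Lambda/\mu$ is greater than $2$.
\end{Theorem}

\begin{proof}
If $\sigma_i>0$, then \eqref{ode} shows that $u_i''$ agrees almost everywhere with a continuous function, so $u_i$ is $C^2$. If $\sigma_i=0$, then \eqref{euler} gives the same conclusion away from the critical point.

Let $w_*$ be critical for some regime, and use the superscripts $\pm$ for one-sided values at $w_*$. Subtract from \eqref{euler} its value at $w_*$, divide by $w-w_*$, and let $w\to w_*\pm$. The concavity of $c$ ensures that $u''(w)\to(u'')^\pm$, so
\[
\big(\Lambda-a-(A')^\pm\big)(u'')^\pm=(f'')^\pm .
\]
At $w_*$ we have $(A')^\pm=a(1-e^\pm)$ and $f'=(\Lambda-a)u'$. By \eqref{elas} and \eqref{Ei}, we obtain
\begin{equation}\label{epm}
e^\pm(\Lambda-2a+ae^\pm)=(\Lambda-a)E^\pm .
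\end{equation}
Since $E^\pm>0$, both factors on the left are positive. Also $e^-\ge e^+$ by concavity.

The numbers $E^\pm$ may involve the critical points of other regimes, so we treat all of them together. Let $\eta\ge1$ be the largest ratio $e^-/e^+$ over the finitely many critical points. Then $e_j^-\le\eta e_j^+$ everywhere and for every $j$, so $E^-\le\eta E^+$ by \eqref{Ei}. At a critical point where $e^-=\eta e^+$, \eqref{epm} yields
\[
e^-(\Lambda-2a+ae^-)\le\eta e^+(\Lambda-2a+ae^+)=e^-(\Lambda-2a+ae^+).
\]
Hence $e^-\le e^+$ and $\eta=1$. Every $c_i$ is thus concave and differentiable, and so it is $C^1$.

Finally, $e=1$ in \eqref{epm} would give $E=1$, which is excluded. Substituting $\mu=a(1-e)$ in \eqref{epm} gives \eqref{quad}.
\end{proof}

Away from critical points, the equation gains derivatives. We need a version of this fact that keeps track of signs.

\begin{Definition}
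Let $k\ge3$ and $\epsilon=\pm1$. A function $h$ has \emph{type} $(k,\epsilon)$ at $w_0$ if it is $C^{k-1}$ near $w_0$, it is $C^k$ on a punctured neighbourhood of $w_0$, and $\epsilon h^{(k)}(w)\to+\infty$ as $w\to w_0$.
\end{Definition}

\begin{Lemma}\label{legain}
Suppose that $w_0$ is not critical for regime $i$. Put $(r,\Theta)=(2,\frac12\sigma_i^2w^2)$ if $\sigma_i>0$, and $(r,\Theta)=(1,A_i)$ if $\sigma_i=0$.

\noindent{\bf (1)} If $f_i$ is $C^k$ near $w_0$, with $k\ge2$, then $u_i$ is $C^{k+r}$ near $w_0$.

\noindent{\bf (2)} If $f_i$ has type $(k,\epsilon)$ at $w_0$, then $u_i$ has type $(k+r,-\epsilon\sgn\Theta(w_0))$ at $w_0$.
\end{Lemma}

\begin{proof}
Near $w_0$ we can solve \eqref{ode} or \eqref{euler} for $u''$. This expresses $u''$ as a smooth function of $(w,u,u')$ and of $f^{(2-r)}$, affine in $f^{(2-r)}$ with coefficient $-1/\Theta$. Assertion (1) follows by induction. For (2), apply (1) with $k-1$ at $w_0$, and with $k$ at nearby points. Differentiating $k+r-2$ times shows that $u^{(k+r)}+f^{(k)}/\Theta$ is a smooth function of $w$, of the derivatives of $u$ up to order $k+r-1$, and of those of $f$ up to order $k-1$. It is therefore bounded near $w_0$.
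\end{proof}

Call $(j,w/g_{ij})$ a \emph{successor} of $(i,w)$ if $j\ne i$ and $q_{ij}>0$. Let $\Sigma$ be the set of pairs from which a finite, possibly empty, chain of successors leads to a pair $(j,w_*)$ with $w_*$ critical for $j$.

\begin{Proposition}\label{prsmooth}
If $(i,w)\notin\Sigma$, then for each $k$ the function $u_i$ is $C^k$ on some neighbourhood of $w$. In particular, if no regime has a critical point, all the $u_i$ are $C^\infty$.
\end{Proposition}

\begin{proof}
The successors of a pair outside $\Sigma$ are outside $\Sigma$. The claim follows by induction on $k$, from Theorem \ref{thC2} and Lemma \ref{legain}(1).
\end{proof}

\section{Loss of regularity at a critical point}

A critical point $w_*$ of regime $i$ is called \emph{nonresonant} if no successor of $(i,w_*)$ is critical. This is automatic when $i$ is the only regime with zero volatility.

\begin{Theorem}\label{thsing}
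Let $w_*$ be a critical point of regime $i$, with exponent $\beta$.

\noindent{\bf (1)} If $\beta\le3$, then $u_i$ has type $(3,+1)$ at $w_*$. If $\beta<3$, then $u_i$ is not $C^{2,\alpha}$ near $w_*$ for any $\alpha>\beta-2$.

\noindent{\bf (2)} Suppose that $w_*$ is nonresonant. Then $u_i$ is $C^3$ near $w_*$ if and only if $\beta>3$. If $\beta<3$, there are constants $C_\pm>0$ such that
\begin{equation}\label{asy}
u_i'''(w_*\pm s)\sim C_\pm\,s^{\beta-3}\qquad\text{as }s\downarrow0 .
\end{equation}
In that case $u_i''$ has H\"older exponent exactly $\beta-2$ near $w_*$.
\end{Theorem}

\begin{proof}
{\it Step 1: an equation for the curvature of consumption.}
By Lemma \ref{legain}(1), each $u_j$ is $C^3$ away from its critical point. So, on a punctured neighbourhood of $w_*$, $f$ is $C^3$, $F$ is $C^2$ and $c$ is $C^3$. Put $R=(c/F)^{1-p}$. Multiplying \eqref{euler} by $c^{2-p}$ gives
\begin{equation}\label{eqc}
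(1-p)Ac'=cR-(\Lambda-a)c,\qquad R(w_*)=\Lambda-a .
\end{equation}
We differentiate twice. Since $A''=-c''$ and $cR=c^{2-p}F^{p-1}$, we have
\[
(Ac')''=Ac'''+(2A'-c')c'',\qquad (cR)''=(2-p)Rc''+(1-p)H,
\]
where
\[
H=cR\Big[(2-p)\Big(\frac{c'}{c}-\frac{F'}{F}\Big)^2-\frac{F''}{F}\Big].
\]
Using $c'=a-A'$, we find that $\psi=-c''$ solves
\begin{equation}\label{eqpsi}
A\psi'=B\psi-H,\qquad B=\frac{(2-p)R-(\Lambda-a)}{1-p}+a-3A' .
\end{equation}
The function $B$ is continuous, and $B(w_*)=\Lambda-3\mu$.

Concavity provides two signs: $\psi\ge0$ and $F''\le0$. Moreover, \eqref{epm} gives $E/e=(\Lambda-a-\mu)/(\Lambda-a)<1$ at $w_*$, so $c'/c\ne F'/F$ there. Hence $H$ is bounded below by a positive constant near $w_*$.

Fix one side of $w_*$. For $w=w_*\pm s$, define
\[
\Psi(s)=\psi(w),\qquad \theta(s)=\frac{(w-w_*)B(w)}{A(w)},\qquad h(s)=\frac{(w-w_*)H(w)}{A(w)} .
\]
Then $s\Psi'=\theta\Psi-h$. We have $\theta(s)\to\beta-3$ as $s\to0$, and $h\ge h_0>0$ for small $s$. For small $s_0$ and $0<s<s_0$, variation of constants gives
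\begin{equation}\label{voc}
\Psi(s)=P(s)\Big[\Psi(s_0)+\int_s^{s_0}\frac{h(t)}{tP(t)}\,dt\Big],\qquad P(s)=\exp\Big(-\int_s^{s_0}\frac{\theta(t)}{t}\,dt\Big).
\end{equation}
Note also that $u'''=(1-p)c^{p-2}\psi+O(1)$ near $w_*$.

\medskip\noindent{\it Step 2: proof of (1).}
Given $\varepsilon>0$, choose $s_0$ so that $|\theta-(\beta-3)|\le\varepsilon$ on $(0,s_0]$. Since $\Psi(s_0)\ge0$, \eqref{voc} implies
\[
\Psi(s)\ge h_0\int_s^{s_0}\Big(\frac st\Big)^{\beta-3+\varepsilon}\frac{dt}{t}.
\]
If $\beta=3$, this gives $\liminf_{s\to0}\Psi\ge h_0/\varepsilon$ for every $\varepsilon$, so $\Psi\to\infty$. If $\beta<3$ and $\varepsilon<3-\beta$, then $\Psi(s)\ge C^{-1}s^{\beta-3+\varepsilon}$ for small $s$. Again $\Psi\to\infty$, and by integration $u''(w_*+s)-u''(w_*)$ is at least a positive multiple of $s^{\beta-2+\varepsilon}$. This proves (1).

\medskip\noindent{\it Step 3: proof of (2).}
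Now $f$ is $C^3$ on a full neighbourhood of $w_*$. Hence $H$ is continuous there, and $h$ has a finite limit at $0$.

If $\beta>3$, then $P(s)\to0$, and l'H\^opital's rule in \eqref{voc} gives $\Psi(s)\to H(w_*)/B(w_*)$. The limit is the same on both sides, so $c$ is $C^2$ and $u$ is $C^3$ near $w_*$. The converse is contained in (1).

If $\beta<3$, then \eqref{voc} gives $\Psi(s)\le Cs^{\beta-3-\varepsilon}$. Taking $\varepsilon<\beta-2$, we see that $c'$, and hence $A'$, is H\"older continuous near $w_*$. Therefore $\theta(s)=\beta-3+O(s^\delta)$ for some $\delta>0$, and $P(s)\sim P_0s^{\beta-3}$ with $P_0>0$. The integral in \eqref{voc} then converges as $s\to0$, and the bracket has a finite positive limit. This proves \eqref{asy}.
\end{proof}

\section{Examples}

\subsection{The single-regime case}

Here the location of the singularity and its exponent can be computed.

\begin{Theorem}\label{thone}
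Let $d=1$, $\sigma=0$ and $b=-a<0$, so that $\Lambda=\rho+\lambda+pa$. There is a critical point if and only if $\rho<(1-p)a<\rho+\lambda$. The corresponding proportion $z_*=1/(1+w_*)$ and exponent are
\begin{equation}\label{explicit}
z_*=1-\frac{\rho}{(1-p)a}\Big(\frac{\Lambda-a}{\lambda}\Big)^{\frac1{1-p}},\qquad
\beta=\frac{2}{1-\sqrt{1-4a(\Lambda-a)z_*/\Lambda^2}} .
\end{equation}
For every $p\in(0,1)$ and $\alpha\in(0,1)$, there is such a market in which $\varphi$ is locally $C^{2,\alpha}$ on $(0,1)$, but is not $C^{2,\alpha'}$ near $z_*$ for any $\alpha'>\alpha$.
\end{Theorem}

\begin{proof}
We have $k(p)=0$, so we may take $k_0=0$, and $K=\underline K=\overline K$. With $z=1/(1+w)$, formulas \eqref{Gamma} and \eqref{Ei} become $\Gamma=\lambda K(1-z)^{1-p}$ and $E=1-z$. Solving \eqref{crit} gives the formula for $z_*$. Since $\Lambda-a=\lambda+\rho-(1-p)a$, the conditions $\Lambda>a$ and $z_*>0$ amount to the stated inequalities. By \eqref{quad}, $\mu$ is the smaller root of $\mu^2-\Lambda\mu+a(\Lambda-a)z_*=0$. This gives $\beta$.

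Now fix $a$, and take $\lambda=(2-p)a-\rho$, so that $\Lambda=2a$ and $\beta=2/(1-\sqrt{1-z_*})$. As $\rho$ runs over $(0,(1-p)a)$, the number $1-z_*$ moves continuously from $0$ to $1$. Hence $\beta$ takes every value in $(2,\infty)$. We choose $\beta=2+\alpha$, and apply Theorem \ref{thsing}(2) and Proposition \ref{prsmooth}.
\end{proof}

For instance, $p=0.5$, $\rho=0.05$, $b=-1$ and $\lambda=1.45$ give $z_*\approx0.952$ and $\beta\approx2.56$. By \eqref{explicit}, the failure of $C^3$ regularity holds on an open set of parameters $(p,\rho,b,\lambda)$.

\subsection{Three regimes}

Price jumps copy a singularity from one portfolio to another. Two cycles of regimes with incommensurable jumps can thus reach a dense set. The difficulty is that many chains of successors, all gaining the same number of derivatives, join the same two points. By Lemma \ref{legain}, each visit to a regime without volatility contributes the sign of $-A_i$, which changes at the critical point. The contributions could therefore cancel. To prevent this, we make every cycle visit two such regimes in a row, and we align their critical points.

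The alignment uses the following estimate, which will also serve in Section 6.

\begin{Lemma}\label{lestab}
Consider two markets that differ only in their volatilities and jump factors, denoted $(\sigma_i,g_{ij})$ and $(\bar\sigma_i,\bar g_{ij})$. Suppose that $k(p)\le k_0<\rho$ in both, and that all the jump factors lie in $[1/M,M]$. Then
\[
\max_{i,z}|\varphi_i(z)-\bar\varphi_i(z)|\le C\Big(\max_i|\sigma_i^2-\bar\sigma_i^2|+\max_{i,j}|g_{ij}-\bar g_{ij}|\Big),
\]
where $C$ depends only on $p$, $\rho-k_0$, $M$ and $\max_iq_i$.
\end{Lemma}
\begin{proof} See Appendix B. \end{proof}

\begin{Theorem}\label{ththree}
{\bf (1)} For every $p\in(0,1)$ and $\alpha\in(0,1]$, there is a market with an irreducible chain on three regimes and $\sigma_1>0=\sigma_2=\sigma_3$, with the following properties. The function $\varphi_2$ is not locally $C^{2,\alpha}$ on $(0,1)$, and none of $\varphi_1,\varphi_2,\varphi_3$ is $C^\infty$ on any nonempty open interval.

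\noindent{\bf (2)} In any market with $d\le2$, each $\varphi_i$ is $C^\infty$ outside a set with no accumulation point in $(0,1)$.
\end{Theorem}

\begin{proof}
For (2), note that a chain of successors must alternate between the two regimes. For each $i$, the set $\{w:(i,w)\in\Sigma\}$ is thus contained in finitely many geometric progressions of ratio $g_{12}g_{21}$, and it is finite if $d=1$. Proposition \ref{prsmooth} gives the result. We now prove (1).

\medskip\noindent{\it Step 1: a family of markets.}
Take $\rho=9$ and $b_1=\sigma_1=\lambda_1=1$. Let $q_{12}=q_{23}=q_{32}=q_{31}=1$, and let the other rates be zero. For $g\in[\frac12,2]$ and large $a$, set
\begin{gather*}
g_{12}=1,\qquad g_{23}=g,\qquad g_{32}=\frac2g,\qquad g_{31}=\frac1{3g},\\
\sigma_i=0,\qquad b_i=-a,\qquad \lambda_i=(2-p)a-\rho-q_i\qquad(i=2,3).
\end{gather*}
The cycle $2\to3\to2$ multiplies the price by $2$, and the cycle $2\to3\to1\to2$ multiplies it by $1/3$. We have $k(p)\le k_0:=3$. Hence $\underline K$ and $\overline K$ do not depend on $(a,g)$, and $(\overline K/\underline K)^{1/(1-p)}=3/2$.

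For $i=2,3$ we have $\Lambda_i=2a$, so \eqref{crit} reads $\Gamma_i(w)=a^p$. The sum over $j$ in \eqref{Gamma} lies in $[0,2\overline K]$ by \eqref{bounds}. For large $a$, we have $2\overline K<a^p<\lambda_i\underline K$. Regime $i$ therefore has a critical point $w_i$, and
\begin{equation}\label{wi}
w_i=(1+o(1))\,a^{-1}\big((2-p)K_i\big)^{-1/(1-p)}\qquad(a\to\infty),
\end{equation}
uniformly in $g$. By \eqref{Ei}, $E_i(w_i)\le w_i+2\overline Ka^{-p}$. By \eqref{quad}, the exponent of $w_i$ is $\beta_i=2/(1-\sqrt{E_i(w_i)})$, which tends to $2$. We fix $a$ so large that, for all $g\in[\frac12,2]$,
\[
\beta_2<2+\alpha\qquad\text{and}\qquad\tfrac12<w_2/w_3<2 .
\]
The second condition can be met thanks to \eqref{wi}. By Theorem \ref{thsing}(1), $u_2$ has type $(3,+1)$ at $w_2$, and it is not $C^{2,\alpha}$ there.

\medskip\noindent{\it Step 2: alignment.}
By Lemma \ref{lestab}, $u_i(w)$ is continuous in $g$. Since these functions are concave and differentiable in $w$, $u_i'(w)$ and $A_i(w)$ are continuous in $g$ too. As $A_i$ has the sign of $w-w_i$, the points $w_2$ and $w_3$ depend continuously on $g$. The intermediate value theorem gives $g\in(\frac12,2)$ such that $w_2/w_3=g$. We fix this $g$. Then
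\begin{equation}\label{align}
A_2(w)\,A_3(w/g)>0\qquad\text{for all }w\ne w_2 .
\end{equation}

\medskip\noindent{\it Step 3: propagation.}
Up to smooth terms and positive constant factors, the three sources are
\begin{equation}\label{sources}
f_1(w):\ u_2(w),\qquad f_2(w):\ u_3(w/g),\qquad f_3(w/g):\ u_2(w/2)\ \text{ and }\ u_1(3w).
\end{equation}
For integers $m,n$, put $w_{m,n}=2^m3^{-n}w_2$. These points are distinct. A chain of successors starting from $(2,w_{m,n})$ or $(1,w_{m,n})$ visits regime 2 only at points $w_{m',n'}$ with $m'\le m$ and $n'\le n$. It visits regime 3 only at the corresponding points $w_{m',n'}/g$. Hence
\begin{equation}\label{outside}
(1,w_{m,n})\notin\Sigma\ \text{ and }\ (2,w_{m,n})\notin\Sigma\qquad\text{if }m<0\text{ or }n<0 .
\end{equation}
We claim that, for all $m,n\ge0$,
\begin{equation}\label{claim}
u_2\ \text{ has type }\ \big(2m+4n+3,\,(-1)^n\big)\ \text{ at }w_{m,n}.
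\end{equation}
The case $m=n=0$ is Step 1. We argue by induction on $m+n$. Let $m+n\ge1$ and $k=2m+4n+1$, and examine the two terms of $f_3(w/g)$ at $w=w_{m,n}$.
\begin{itemize}
\item If $m\ge1$, then $u_2(w/2)$ has type $(k,(-1)^n)$ by the induction hypothesis at $w_{m-1,n}$. If $m=0$, it is $C^k$ near $w_{m,n}$ by \eqref{outside} and Proposition \ref{prsmooth}.
\item If $n\ge1$, then $u_2$, and hence $f_1$, has type $(k-2,(-1)^{n-1})$ at $w_{m,n-1}$. Since $\sigma_1>0$, Lemma \ref{legain}(2) shows that $u_1(3w)$ has type $(k,(-1)^n)$ at $w_{m,n}$. If $n=0$, this term is $C^k$ near $w_{m,n}$, again by \eqref{outside}.
\end{itemize}
At least one term is singular, and the signs agree when both are. So $f_3$ has type $(k,(-1)^n)$ at $w_{m,n}/g$. This point is not critical for regime 3, and $w_{m,n}$ is not critical for regime 2. We apply Lemma \ref{legain}(2) in regime 3 and then in regime 2. Two derivatives are gained, and the sign is multiplied by that of $A_2(w_{m,n})A_3(w_{m,n}/g)$, which is positive by \eqref{align}. This proves \eqref{claim}.

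\medskip\noindent{\it Step 4: conclusion.}
Since $\log2/\log3$ is irrational, $\{w_{m,n}:m,n\ge0\}$ is dense in $(0,\infty)$. By \eqref{claim}, $u_2$ is not $C^\infty$ on any interval. If $u_1$ were $C^\infty$ on an interval, then so would be $f_1$ by \eqref{ode}, and then $u_2$ by \eqref{sources}. If $u_3$ were $C^\infty$ on an interval, then $f_2$ would be $C^\infty$ on an interval, and so would $u_2$ on a subinterval avoiding $w_2$, by Lemma \ref{legain}(1). Both cases are impossible.
\end{proof}

\section{The case of small volatility}

When all the volatilities are positive, the value function is $C^\infty$ by Proposition \ref{prsmooth}. The singularities found above then reappear in the size of its derivatives. For a compact interval $J$, write $[h]_{\alpha,J}=\sup|h(s)-h(t)|/|s-t|^\alpha$, the supremum being over $s\ne t$ in $J$.

\begin{Theorem}\label{thvol}
Let $p\in(0,1)$ and $\alpha\in(0,1]$.

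\noindent{\bf (1)} Suppose that $\rho$, $1/(\rho-k(p))$ and all the $\lambda_j,q_j,|b_j|,\sigma_j$ are at most $M$. For every compact interval $J\subset(0,1)$ and every regime with $\sigma_i>0$,
\[
[\varphi_i'']_{\alpha,J}\le C\sigma_i^{-\alpha},\qquad C=C(p,M,J).
\]
{\bf (2)} For every $\alpha'<\alpha$, there are $\rho,\lambda,b$ and a compact interval $J\subset(0,1)$ such that the single-regime market with volatility $\sigma$ satisfies
\[
[\varphi'']_{\alpha,J}\ge\sigma^{-\alpha'}\qquad\text{for all sufficiently small }\sigma>0 .
\]
\end{Theorem}

\begin{proof}
{\bf (1)} We take $k_0=k(p)$ and work with $u=u_i$, on a compact interval $J_1\subset(0,\infty)$ contained in the interior of another one, $J_2$. Constants depend only on $p,M,J_1,J_2$. By \eqref{elas}--\eqref{Ei}, the functions $u,u',u'',c,c'$ and $f''$ are bounded on $J_2$. By interpolation and the change of variables, it suffices to show that $|u'''|\le C/\sigma$ on $J_1$.

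By Lemma \ref{legain}, $u$ is $C^4$. Put $\chi=u'''$. Since $u'=c^{p-1}$ with $c$ concave, we have $\chi\ge0$, and so $\int_{J_2}|\chi|\le C$. Differentiating \eqref{ode} twice gives
\[
\sigma^2\chi'+D\chi=\frac{2}{w^2}\big[(\Lambda-a-\sigma^2-A')u''-f''\big],\qquad D=\frac{2(A+2\sigma^2w)}{w^2}.
\]
On $J_2$, the right side is bounded and $D$ is Lipschitz. Fix $\ell>0$ such that the $\ell M$-neighbourhood of $J_1$ lies in $J_2$.

Let $w_0\in J_1$, and suppose first that $D(w_0)\le0$. On $[w_0,w_0+\ell\sigma]$ we have $D\le C\sigma$, and hence $\chi'\ge-C\chi/\sigma-C/\sigma^2$. Gronwall's inequality gives $\chi\ge e^{-C\ell}\chi(w_0)-C\ell/\sigma$ on that interval. Integrating and using $\int_{J_2}\chi\le C$, we obtain $\chi(w_0)\le C'/\sigma$. If $D(w_0)>0$, we argue in the same way on $[w_0-\ell\sigma,w_0]$.

\medskip\noindent{\bf (2)} By Theorem \ref{thone}, we can choose $\rho,\lambda,b$ so that the market with $\sigma=0$ has a critical point $w_*$ whose exponent satisfies
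\[
2<\beta<2+\alpha,\qquad \frac{2(2+\alpha-\beta)}{\beta}>\alpha' .
\]
Write $u^\sigma$ for the reduced value function with volatility $\sigma$, and consider the third difference
\[
\Delta_hu=u(w_*+3h)-3u(w_*+2h)+3u(w_*+h)-u(w_*).
\]
By \eqref{asy}, there is $\delta>0$ such that, for small $h>0$,
\[
\Delta_hu^0=\int_{[0,h]^3}(u^0)'''(w_*+s_1+s_2+s_3)\,ds\ \ge\ 2\delta h^\beta .
\]
Since $b<0$, we have $k(p)=0$ for all $\sigma$. Lemma \ref{lestab} gives $|\Delta_hu^\sigma-\Delta_hu^0|\le C\sigma^2$. Choose $h=(C\sigma^2/\delta)^{1/\beta}$. Then $\Delta_hu^\sigma\ge\delta h^\beta$.

On the other hand, $|\Delta_hu^\sigma|\le h^{2+\alpha}[(u^\sigma)'']_{\alpha,J_1}$, where $J_1$ is a fixed compact neighbourhood of $w_*$. Therefore
\[
[(u^\sigma)'']_{\alpha,J_1}\ge\delta h^{\beta-2-\alpha}=\delta'\sigma^{-2(2+\alpha-\beta)/\beta},\qquad\delta'>0 .
\]
The derivatives of $u^\sigma$ up to order two are bounded on $J_1$ uniformly in $\sigma\le1$. The same lower bound, with another constant, thus holds for $\varphi''$ on the image $J$ of $J_1$, and the result follows.
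\end{proof}

\section{Conclusion}

For power utility with exponent in $(0,1)$, $C^2$ is the exact interior regularity of the value function over the class of markets introduced in \cite{ggp}. It holds without ellipticity, and no H\"older exponent for the second derivative is valid on the whole class. With three regimes, the value function may be nowhere $C^\infty$. For positive volatility, we have found the sharp power at which the H\"older estimates degenerate.

We have not determined the exact regularity at a critical point when $\beta>3$, or when the point is resonant. Our three-regime example also requires a tuned jump size. We do not know whether dense singularities occur for generic jump sizes.

\appendix
\section{Concavity of consumption}

We prove Proposition \ref{prconc} by discretizing time and following the approach of \cite{ck}. Let $\Kc$ be the set of continuous functions $V:[0,\infty)\to[0,\infty)$ such that $V'=\phi^{p-1}$ on $(0,\infty)$ for some positive concave function $\phi$. Such a $\phi$ is nondecreasing, so $V$ is concave. The class $\Kc$ contains $x\mapsto U(x+y)$ for every $y\ge0$.

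\begin{Lemma}\label{leK}
{\bf (1)} If $V_\omega\in\Kc$ and $V=\int V_\omega\,\pi(d\omega)$ is finite, for a nonzero measure $\pi$, then $V\in\Kc$.

\noindent{\bf (2)} If $G\in\Kc$ and $\theta>0$, then $V(x)=\max_{0\le\xi\le x}[\theta^{1-p}U(\xi)+G(x-\xi)]$ belongs to $\Kc$.

\noindent{\bf (3)} If $V^n\in\Kc$ converges pointwise to a continuous, strictly increasing function $V$, then $V\in\Kc$.
\end{Lemma}

\begin{proof}
{\bf (1)} The bound $V_\omega'(x)\le V_\omega(x)/x$ allows differentiation under the integral. Thus $V'=\phi^{p-1}$ with $\phi=(\int\phi_\omega^{p-1}d\pi)^{1/(p-1)}$. This function is concave by the reverse Minkowski inequality for the negative exponent $p-1$.

{\bf (2)} Let $G'=\phi^{p-1}$, and extend $\phi$ to $0$ by continuity. For $x>0$, the objective increases in $\xi$ as long as $\xi/\theta<\phi(x-\xi)$. The maximizer $\xi^*>0$ is therefore the solution of $\xi/\theta=\phi(x-\xi)$ in $[0,x]$ if there is one, and is $x$ otherwise. In both cases,
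\[
\xi^*/\theta=\max_{0\le\xi\le x}\min\{\xi/\theta,\ \phi(x-\xi)\}.
\]
This is concave in $x$, as a partial maximum of a jointly concave function. Near $x$, the concave function $V$ lies above $x'\mapsto\theta^{1-p}U(\xi^*+x'-x)+G(x-\xi^*)$, with equality at $x$. Hence $V'(x)=(\xi^*/\theta)^{p-1}$.

{\bf (3)} By concavity, $(V^n)'\to V'>0$ outside a countable set. The associated concave functions $\phi^n$ thus converge on a dense set. By \cite[Theorem 10.8]{roc}, they converge locally uniformly to a concave function $\phi$, which is positive. Then $V'=\phi^{p-1}$ outside a countable set, and so everywhere.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prconc}]
Let $h=2^{-n}$, $t_k=kh$ and $L=4^n$. We modify the problem \eqref{dpp} as follows. At each date $t_k<\tau$ with $k<L$, the investor removes an adapted amount $\xi_k$ from her cash. She consumes at the rate $\xi_k/h$ until $t_{k+1}\wedge\tau$, and any unspent part of $\xi_k$ is lost. She receives the terminal reward of \eqref{dpp}, computed with her remaining cash, only if $\tau\le t_L$.

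By the Markov property, the value of this problem is $V_0^n$, where $V_L^n=0$ and
\begin{align*}
V_k^n(x,y,i)&=\max_{0\le\xi\le x}\Big\{\E_i\Big[\int_0^{h\wedge\tau}e^{-\rho t}dt\Big]\,U(\xi/h)+G_k^n(x-\xi,y,i)\Big\},\\
G_k^n(s,y,i)&=\E_i\Big[\mathbf 1_{\tau\le h}\,e^{-\rho\tau}K_{I_\tau}U(s+yS_\tau)+\mathbf 1_{\tau>h}\,e^{-\rho h}V_{k+1}^n(s,yS_h,I_h)\Big].
\end{align*}
Each strategy of the modified problem defines a control in \eqref{dpp} with at least the same reward. So these functions are finite and $V^n_0\le v$. By backward induction and Lemma \ref{leK}(1)--(2), $V_0^n(\cdot,y,i)\in\Kc$.

Conversely, let $\nu$ be a control in \eqref{dpp}. Take $\xi_0=0$, and $\xi_k=\int_{t_{k-1}}^{t_k}\nu_t\,dt$ for $k\ge1$ on $\{t_k<\tau\}$. This strategy is feasible, and it leaves at least $x-\int_0^\tau\nu_t\,dt$ in cash. By Lebesgue's differentiation theorem, its consumption rate converges to $\nu_t$ for almost every $t<\tau$ as $n\to\infty$. Fatou's lemma shows that $\liminf_nV_0^n$ is at least the reward of $\nu$. Hence $V_0^n\to v$ pointwise.

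The function $u_i$ is continuous, and it is strictly increasing by Proposition \ref{prfacts}(4). Lemma \ref{leK}(3) gives $u_i\in\Kc$, which is the assertion.
\end{proof}

\section{Stability with respect to the parameters}

\begin{proof}[Proof of Lemma \ref{lestab}]
{\it Step 1: the equation on the axes.}
By \eqref{elas} and \eqref{bounds}, the terms $wu_i'$, $w^2u_i''$ and $\tilde U(u_i')$ tend to $0$ as $w\to0$. So \eqref{ode} gives $\Lambda_iu_i(0)=f_i(0)$. This is \eqref{hjb} on the axis $x=0$, with the term $\tilde U$ omitted.

As $w\to\infty$, $c_i/w$ has a positive limit, and $c_i'$ has the same limit by concavity. Thus $e_i\to1$ and $w^{2-p}u_i''\to(p-1)\varphi_i(0)$. Dividing \eqref{ode} by $w^p$, we obtain
\[
(\rho+\lambda_i+q_i)\varphi_i(0)=p\,\tilde U(\varphi_i(0))+\lambda_iK_i+\sum_{j\ne i}q_{ij}\varphi_j(0).
\]
This is \eqref{hjb} on the axis $y=0$, with the derivatives in $y$ omitted. With these conventions and Theorem \ref{thC2}, equation \eqref{hjb} holds at every point of $\R_+^2\setminus\{0\}$, in both markets.

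\medskip\noindent{\it Step 2: the difference of the operators.}
By concavity and \eqref{elas},
\[
0\ge y^2\partial_{yy}v_i=y^p\big[-p(1-p)u_i+(1-p)(2-e_i)wu_i'\big]\ge-p(1-p)v_i .
\]
The bounds $0\ge y^2\partial_{yy}v_i\ge-p(1-p)v_i$ also hold on $x=0$, by homogeneity. For $g\le g'$, monotonicity and homogeneity give
\[
v_j(x,gy)\le v_j(x,g'y)\le(g'/g)^pv_j(x,gy).
\]
Let $\varepsilon$ be the quantity in parentheses in the statement of the lemma. Applying these bounds to $\bar v$, and using $\bar\varphi_i\le\overline K$, we get
\[
|\Lc_i\bar v-\bar\Lc_i\bar v|\le C\varepsilon\,U(x+y).
\]

\medskip\noindent{\it Step 3: the maximum principle.}
Suppose that $\delta=\max_{i,z}(\varphi_i-\bar\varphi_i)$ is positive, and set $V_j=\bar v_j+\delta U(x+y)$. Then $v\le V$, with equality at some $(i,x,y)$ such that $x+y=1$. At this point, the first derivatives of $v_i$ and $V_i$ that occur in \eqref{hjb} coincide, and $\partial_{yy}v_i\le\partial_{yy}V_i$ if $y>0$. On an axis, this is because the two functions agree along the whole axis, by homogeneity. Since $\hat V_i=\hat{\bar v}_i+\delta U$ and $k(p)\le k_0$, we have at this point
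\[
\Lc_iv\le\Lc_iV\le\Lc_i\bar v+\delta k_0U(1).
\]
If $x>0$, we also have $\tilde U(\partial_xv_i)=\tilde U(\partial_xV_i)\le\tilde U(\partial_x\bar v_i)$. Subtracting the equations of the two markets gives
\[
(\rho-k_0)\,\delta\,U(1)\le\Lc_i\bar v-\bar\Lc_i\bar v\le C\varepsilon\,U(1).
\]
Exchanging the two markets completes the proof.
\end{proof}

\end{document}
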